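# Oscillation of Batch Split-Complex Backpropagation Algorithm with Bounded Output Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the output weights stay bounded and the learning rate is small, the batch split-complex backpropagation (BSCBP) algorithm decreases the error and drives its gradient to zero. We determine how often the network can still oscillate. We fix five training examples and a network with one input, one hidden neuron and a linear output neuron. For every nondecreasing positive sequence $\beta_n$ with $\sum(\beta_n/n)^2<\infty$, a real analytic sigmoid activation is constructed for which the error has exactly two stationary points. For all learning rates up to $0.1$ and all initial weights with components in $[-0.5,0.5]$, the output weight is bounded and the error decreases. Nevertheless, for all large $n$, the output weight and every training output make at least $\beta_n$ fluctuations of a fixed small size in the first $n$ iterations. The summability condition is also shown to be necessary.

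## 1. Introduction

A complex-valued neural network (CVNN) has complex weights and signals. In the split-complex model, a real activation function acts separately on the real and imaginary parts of the input of each neuron, and training is by gradient descent [1]. The method is called the BSCBP algorithm when every update uses the whole training set.

Its basic convergence theorem is due to Zhang, Zhang and Wu [2], and related results cover online training, recurrent networks and penalty terms [3–5]. A special feature of [2] is that only the output weights are assumed bounded. For a small learning rate, it is proved there that the error decreases and that the gradient norms are square summable. The theorem further states that the weights converge if the stationary set is finite. That last step uses a lemma about sequences in a compact set, although nothing bounds the hidden weights.

For an analytic error function, bounded gradient sequences with sufficient descent do converge [6, 7]. Network weights can also diverge while the error converges [8]. A sigmoid neuron saturates when its weights grow, so one might hope that the output weights, or at least the outputs on the training set, always settle down under the assumptions of [2].

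The closest negative results that we know concern specially designed cost functions. The "Mexican hat" is a smooth, nonanalytic function whose gradient trajectories circle forever [6, 9]. Trajectories without a limiting direction at infinity appear in [10, 11]. Cartis, Gould and Toint [12] give smooth functions on which the gradient decays almost as slowly as $n^{-1/2}$. From the Mexican hat we borrow the idea of a flat valley along which a vanishing perturbation keeps the trajectory moving.

We show that the hope above fails for a network with one hidden neuron, a linear output neuron, a suitably constructed analytic sigmoid and finitely many stationary points. We also find exactly how fast the number of oscillations can grow. For instance, $\sqrt n/(\log n)^{\alpha}$ oscillations in the first $n$ iterations, for all large $n$, are possible if and only if $\alpha>1/2$.

Section 2 fixes the notation, and Section 3 states the upper and lower bounds. The example is constructed in Section 4 and analyzed in Section 5. Section 6 concludes the paper.

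## 2. Network Structure and Learning Method

We use the model of [2], which has $L$ inputs, $M$ hidden neurons, one output neuron and no thresholds. The hidden weights $w_{ml}\in\mathbb C$ and the output weights $v=(v_1,\dots,v_M)\in\mathbb C^M$ form the weight vector $W$. Given real functions $f,g$ and training examples $\{z^q,d^q\}_{q=1}^Q\subset\mathbb C^L\times\mathbb C$, put

$$U_m^q=\sum_{l=1}^L w_{ml}z_l^q,\qquad H_m^q=f(\operatorname{Re}U_m^q)+if(\operatorname{Im}U_m^q),$$

$$S^q=\sum_{m=1}^M v_mH_m^q,\qquad O^q=g(\operatorname{Re}S^q)+ig(\operatorname{Im}S^q).$$

Identifying $\mathbb C$ with $\mathbb R^2$, the error function and the BSCBP algorithm with learning rate $\eta$ are

$$E(W)=\frac12\sum_{q=1}^Q|O^q-d^q|^2,\qquad W^{n+1}=W^n-\eta\nabla E(W^n).\tag{2.1}$$

We write $O^{n,q}$ for the output at $W^n$, and $\Delta u^n=u^{n+1}-u^n$ for any sequence $u$. A *sigmoid* is a bounded function with positive derivative.

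Oscillation is measured as in ergodic theory [13]. The number of *$\varepsilon$-fluctuations* $J_\varepsilon(u;n)$ is the largest $k$ for which there are times

$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le n$$

with $\|u^{t_j}-u^{s_j}\|\ge\varepsilon$ for every $j$. A sequence converges if and only if this number stays bounded for each $\varepsilon>0$.

## 3. Main Results

Consider the following assumptions:

**(A1)** $f$ and $g$ are twice continuously differentiable, and $f,f',f''$ are bounded;

**(A2)** $\|v^n\|\le c$ for some constant $c$ and all $n$;

**(A3)** $E$ has finitely many stationary points.

These follow [2], except that $g$ and its derivatives need not be bounded (see Remark 3.3). Under (A1), the Hessian of $E$ is bounded on the convex set $\{W:\|v\|\le c\}$. Let $K>0$ bound its norm there.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and $0<\eta<2/K$. Then*

*(i) $E(W^{n+1})\le E(W^n)$ for all $n$, and $\sum_n\|\nabla E(W^n)\|^2<\infty$;*

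*(ii) if $u$ is the sequence $\{v^n\}$ or one of the sequences $\{O^{n,q}\}$, then*

$$\sum_{n\ge1}\Big(\frac{J_\varepsilon(u;n)}{n}\Big)^2<\infty\qquad\text{for every }\varepsilon>0.$$

Statement (i) is the estimate of [2], and (ii) is a short consequence of it. Our main theorem says that these bounds are the best possible.

**Theorem 3.2.** *Let $L=M=1$ and $g(t)=t$, and take the training set (4.1) below. Let $\{\beta_n\}$ be a nondecreasing positive sequence with*

$$\sum_{n\ge1}(\beta_n/n)^2<\infty.\tag{3.1}$$

*Then there are a real analytic sigmoid $f$ satisfying (A1) and a number $\varepsilon>0$ such that*

*(i) $E$ has exactly two stationary points, so (A3) holds.*

*Moreover, for every $\eta\in(0,0.1]$ and every $W^0$ whose four real components lie in $[-0.5,0.5]$,*

*(ii) the hypotheses of Theorem 3.1 hold with $c=1$ and $K=11$;*

*(iii) for all sufficiently large $n$,*

$$J_\varepsilon(v;n)\ge\beta_n,\qquad J_\varepsilon(O^q;n)\ge\beta_n\quad(1\le q\le5);$$

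*(iv) for all sufficiently large $n$, $|w^n|\ge\beta_n$ and $\|\nabla E(W^n)\|\ge\beta_n/n$.*

Together, the theorems show that a nondecreasing sequence is an eventual lower bound for the fluctuations of some run covered by Theorem 3.1 exactly when it satisfies (3.1). Assuming (A3) and an analytic sigmoid does not change this threshold. The initial box and the learning rate $0.1$ are those of the experiment in [2].

Statement (iv) shows that square summability of the gradients is also optimal. If $b_n>0$ is nonincreasing and square summable, then $\beta_n=b_1+\dots+b_n$ satisfies (3.1) by Hardy's inequality (5.14). Hence $\|\nabla E(W^n)\|\ge b_n$ can hold for all large $n$.

**Remark 3.3.** In the example, $|S^q|<2$ whenever $|v|\le1$. We may therefore alter $g$ outside $[-2,2]$ so that $g,g',g''$ are bounded, as [2] requires. This changes neither the iterates nor the error on the region $|v|\le1$, which contains the iterates and both stationary points. We make no claim about stationary points of the altered error outside that region.

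**Remark 3.4.** The real network $O^q=vf(wz^q)$ of the same size cannot behave in this way. Let $f$ be an analytic sigmoid and assume the hypotheses of Theorem 3.1. By [6, Theorem 3.2], a gradient sequence of an analytic function that satisfies the descent inequality (5.13) either converges or tends to infinity in norm. In the second case $w^n\to+\infty$ or $w^n\to-\infty$, so the vector $H^n$ of hidden outputs converges. If its limit is zero, the outputs tend to zero. Otherwise $v^n$ converges, because $\partial E/\partial v=v^n\|H^n\|^2-d\cdot H^n\to0$. Thus the outputs converge in every case.

## 4. Example

The training set is

$$\begin{aligned}(z^1,\dots,z^5)&=\tfrac1{20}\,(-1,\ -i,\ -1-i,\ 1-i,\ -1+i),\\ (d^1,\dots,d^5)&=\tfrac14\,(4,\ 4,\ -3-i,\ -1,\ i).\end{aligned}\tag{4.1}$$

Call $p:\mathbb R\to(0,\infty)$ a *profile* if it is even and real analytic, $\int_0^\infty p=1$, and

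$$\frac{t}{2(1+t^2)}\le-\frac{p'(t)}{p(t)}\le\frac{2t}{1+t^2},\qquad t\ge0.\tag{4.2}$$

For example, a suitable multiple of $(1+t^2)^{-(1+\gamma)/2}$ is a profile when $0<\gamma\le1$. Let $P(t)=\int_0^tp$, fix $Y\ge1$ with $P(Y)\ge3/4$, and put $\omega=\pi/Y$. For small $\delta>0$ define

$$\psi(t)=\int_0^tp(u)(1+\delta\cos\omega u)\,du,\qquad f(t)=\sqrt{1+\delta\psi(t)}.\tag{4.3}$$

This is an analytic sigmoid. Since $\psi$ is odd, $f(t)^2+f(-t)^2=2$.

Write $\zeta=w/20=x+iy$, $r=x-y$ and $s=x+y$. The hidden outputs are

$$\begin{aligned}H^1&=f(-x)+if(-y),& H^2&=f(y)+if(-x),& H^3&=f(-r)+if(-s),\\ H^4&=f(s)+if(-r),& H^5&=f(-s)+if(r).\end{aligned}\tag{4.4}$$

Let $N=\sum_q|H^q|^2$, $\Gamma=\sum_q\overline{d^q}H^q$ and $F(t)=f(t)+f(-t)$. Substitution gives

$$N=10-\delta\big(2\psi(x)+\psi(r)+\psi(s)\big),\qquad \Gamma=\Gamma_0(y)+D(x,y),\tag{4.5}$$

where

$$\Gamma_0(y)=f(y)+if(-y),\qquad D=(1+i)f(-x)-f(-r)-if(-s)+\tfrac14\big(F(r)-F(s)\big).\tag{4.6}$$

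Completing the square in $v$ yields

$$E=\frac N2|v-v_*|^2-G+\frac12\sum_q|d^q|^2,\qquad v_*=\frac{\overline\Gamma}{N},\quad G=\frac{|\Gamma|^2}{2N}.\tag{4.7}$$

The example rests on two identities,

$$|\Gamma_0(y)|^2=2,\qquad D(x,0)=0.\tag{4.8}$$

The error falls as $x$ grows. When $x$ is large, a change of $y$ costs almost nothing, since $\Gamma_0$ moves on a circle and $v$ can rotate with it. The cosine in (4.3) is then strong enough to move $y$ appreciably each time $x$ advances by $2Y$. The term containing $F$ prevents the trajectory from resting on $y=0$.

## 5. Proofs

We establish four lemmas and then prove the theorems. In the first three, the profile is fixed and $\delta$ is sufficiently small in terms of it. Constants in $O(\cdot)$ depend only on $p$ and $Y$, and not on $\delta$, $\eta$ or $W^0$.

Put $\langle t\rangle=\sqrt{1+t^2}$. A profile is strictly decreasing in $|t|$ and satisfies $|p'|\le p$ and $|t|p(t)\le1$. Integrating (4.2) gives

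$$\Big(\frac{\langle t_2\rangle}{\langle t_1\rangle}\Big)^{1/2}\le\frac{p(t_1)}{p(t_2)}\le\Big(\frac{\langle t_2\rangle}{\langle t_1\rangle}\Big)^{2},\qquad |t_1|\le|t_2|.\tag{5.1}$$

Uniformly in $t$, we have $f''(t)=O(\delta)$ and

$$f(t)=1+\frac\delta2P(t)+O(\delta^2),\qquad f'(t)=\frac\delta2p(t)\Big(1+\delta\cos\omega t-\frac\delta2P(t)+O(\delta^2)\Big).\tag{5.2}$$

In particular, (A1) holds. Also $N=10+O(\delta)$ and $\Gamma=1+i+O(\delta)$, and the first and second derivatives of $N$ and $\Gamma$ are $O(\delta)$. Define

$$h(y)=P(y)+yp(y)-\frac12,\qquad \Phi(x,y)=-\frac3{25}\sin\omega x\,\sin\omega y-\frac{h(y)}{20}.$$

Then

$$h(-Y)<-\tfrac54,\qquad h(0)=-\tfrac12,\qquad h(Y)>\tfrac14.\tag{5.3}$$

**Lemma 5.1.** *On the whole plane,*

$$G_x=\frac{\delta}{50}\big(3p(r)+3p(s)-4p(x)\big)+O(\delta^2)\big(p(r)+p(s)+p(x)\big),\tag{5.4}$$

$$G_y=\frac{3\delta}{50}\big(p(s)-p(r)\big)+O(\delta^2)\big(p(r)+p(s)\big).\tag{5.5}$$

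*For $x\ge2Y$ and $|y|\le Y$,*

$$G_y=\frac{3\delta}{50}\big(p(s)-p(r)\big)+\delta^2p(x)\big(\Phi(x,y)+O(\delta+\rho(x))\big),\tag{5.6}$$

*where $\rho(x)=1/x+1-P(x-Y)$ tends to zero as $x\to\infty$.*

*Proof.* By (4.8), $\operatorname{Re}(\overline{\Gamma_0}\Gamma_0')=0$. Hence

$$G_x=\frac{\operatorname{Re}(\overline\Gamma D_x)}N-\frac{|\Gamma|^2N_x}{2N^2},\qquad G_y=\frac{\operatorname{Re}(\overline\Gamma D_y)+\operatorname{Re}(\overline D\,\Gamma_0')}N-\frac{|\Gamma|^2N_y}{2N^2},\tag{5.7}$$

where

$$\begin{aligned}D_x&=-(1+i)f'(-x)+f'(-r)+if'(-s)+\tfrac14\big(F'(r)-F'(s)\big),\\ D_y&=-f'(-r)+if'(-s)-\tfrac14\big(F'(r)+F'(s)\big).\end{aligned}$$

By (5.2), $F'(t)=O(\delta^2)p(t)$. Up to the error allowed in (5.4), the two terms of $G_x$ are therefore

$$\frac{\delta}{20}\big(p(r)+p(s)-2p(x)\big)\quad\text{and}\quad\frac{\delta}{100}\big(p(r)+p(s)+2p(x)\big).$$

This proves (5.4).

The same computation gives (5.5) once $\overline D\,\Gamma_0'$ is bounded. Since $D(x,0)=0$,

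$$|D\,\Gamma_0'|=O(\delta^2)\,p(y)\int_{x-|y|}^{x+|y|}p.$$

Let $\mu=\max\{p(r),p(s)\}$. If $|x|\ge|y|$, the integral is at most $2|y|\mu$, and $|y|p(y)\le1$. If $|x|<|y|$, the integral is at most $2$, and $p(y)\le\mu$. In both cases $|D\,\Gamma_0'|=O(\delta^2)\mu$, which proves (5.5).

Now let $x\ge2Y$ and $|y|\le Y$. Write $\approx$ for equality up to $\delta^2p(x)\,O(\delta+\rho(x))$. For $|t-x|\le Y$ we have $p(t)=p(x)(1+O(1/x))$ and $P(t)=1+O(\rho(x))$. Thus (5.2) gives

$$f'(-t)\approx\frac\delta2p(t)+\frac{\delta^2}2p(x)\Big(\cos\omega t+\frac12\Big),\qquad F'(t)\approx-\frac{\delta^2}2p(x).$$

Integrating $D_y$ from $y=0$, and using (5.2) again, we get

$$D=\frac\delta2p(x)\big((-1+i)y+O(\delta+\rho(x))\big),\qquad \Gamma_0'=\frac\delta2(1-i)p(y)+O(\delta^2).$$

Moreover $\overline DD_y\approx0$, because $p(x)\le1/x$. With

$$T=\delta\big(p(s)-p(r)\big)+\delta^2p(x)(\cos\omega s-\cos\omega r),$$

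it follows that $-N_y\approx T$ and

$$\operatorname{Re}(\overline\Gamma D_y)\approx\frac T2+\frac{\delta^2}2p(x)\Big(\frac12-P(y)\Big),\qquad \operatorname{Re}(\overline D\,\Gamma_0')\approx-\frac{\delta^2}2p(x)\,yp(y).$$

Each of these three quantities becomes $\approx0$ when multiplied by $O(\delta)$. We may thus replace $N$ by $10$ and $|\Gamma|^2$ by $2$ in (5.7), obtaining

$$G_y\approx\frac3{50}T-\frac{\delta^2}{20}p(x)h(y).$$

Since $\cos\omega s-\cos\omega r=-2\sin\omega x\sin\omega y$, this is (5.6). ∎

**Lemma 5.2.** *The function $E$ has exactly two stationary points.*

*Proof.* By (4.7), the stationary points are given by $v=v_*$ and $\nabla G=0$.

We first show that, for small $\delta$, the critical points of $G$ lie in a fixed disc. Otherwise there are values $\delta\to0$ with critical points $|\zeta|\to\infty$. Along this sequence, (5.5) gives $p(r)/p(s)\to1$, so $|r|/|s|\to1$ by (5.1). After passing to a subsequence, either $y/x\to0$ or $x/y\to0$. By (5.1), the ratios $p(r)/p(x)$ and $p(s)/p(x)$ tend to $1$ in the first case and to $0$ in the second. Then (5.4) shows that $50G_x/(\delta p(x))$ tends to $2$ or to $-4$. This contradicts $G_x=0$.

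The function $G$ is jointly smooth in $(\delta,x,y)$ and is constant at $\delta=0$. Hence, as $\delta\to0$, the field $50\nabla G/\delta$ converges in $C^1$ on compact sets to $\nabla G_0$, where

$$G_0=3P(r)+3P(s)-4P(x).$$

At a critical point of $G_0$ we have $p(r)=p(s)$, so $xy=0$. If $y=0$, then $\partial_xG_0=2p(x)\ne0$. If $x=0$, the remaining equation $6p(y)=4p(0)$ has exactly two solutions. At both, the Hessian has zero diagonal and off-diagonal entry $6p'(y)\ne0$. By the implicit function theorem and compactness, $G$ has exactly two critical points for small $\delta$. ∎

**Lemma 5.3.** *Let $\eta$ and $W^0$ be as in Theorem 3.2. Put $\tau=\eta/400$, $\zeta_n=w^n/20=x_n+iy_n$ and $\xi_n=v^n-v_*(\zeta_n)$. Then $|v^n|\le1$ for all $n$, $x_n\to\infty$, and $\xi_n\to0$. There is an $n_0$ such that*

$$x_n\ge-\frac1{20},\qquad|y_n|\le Y,\qquad\frac{\tau\delta}{100}p(x_n)\le\Delta x_n\le\frac{\tau\delta}{10}p(x_n)\qquad(n\ge n_0).\tag{5.8}$$

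*For all sufficiently large $n$,*

$$\Delta y_n=25\delta\big(\Phi(x_n,y_n)+O(\delta)\big)\Delta x_n.\tag{5.9}$$

*Proof.* Since $9\le N\le11$ and $\eta\le0.1$, we have $|1-\eta N|\le1-9\eta$. The update

$$v^{n+1}=(1-\eta N)v^n+\eta\overline\Gamma$$

and the bound $|\Gamma|\le2$ give $|v^n|\le1$ by induction. In particular $|\xi_n|\le2$, and (4.7) gives

$$\Delta\zeta_n=\tau\big(\nabla G(\zeta_n)+O(\delta|\xi_n|)\big),\qquad|\xi_{n+1}|\le(1-9\eta)|\xi_n|+O(\delta)|\Delta\zeta_n|.\tag{5.10}$$

Thus every step satisfies $|\Delta\zeta_n|=O(\eta\delta)$.

Choose $X\ge9Y$, independently of $\delta$, so that the term $O(\rho(x))$ in (5.6) is at most $1/200$ in absolute value for $x\ge X$. We shall show that the trajectory stays in

$$\mathcal R=\{x\ge-\tfrac1{20},\ |y|\le\tfrac14\}\cup\{x\ge X,\ |y|\le Y\}.$$

On $\mathcal R$, (4.2) shows that $p(r)/p(x)$ and $p(s)/p(x)$ lie between $e^{-1/4}$ and $e^{1/4}$. Consequently $\nabla G=O(\delta p(x))$ there, and

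$$0.62\le\frac{3p(r)+3p(s)-4p(x)}{p(x)}\le3.74,\qquad\frac{3|p(s)-p(r)|}{p(x)}\le1.56.\tag{5.11}$$

Put $\theta_n=|\xi_n|/p(x_n)$. If $\zeta_n\in\mathcal R$, then (5.10) gives

$$|\xi_{n+1}|\le(1-8\eta)|\xi_n|+O(\eta\delta^2)p(x_n).$$

Since $|p'|\le p$, we also have $p(x_{n+1})\ge(1-\eta)p(x_n)$. Hence

$$\theta_{n+1}\le(1-7\eta)\theta_n+O(\eta\delta^2).$$

Let $n_0=\lceil\eta^{-1}\log(1/\delta)\rceil$. Initially $|x_0|,|y_0|\le1/40$ and $\theta_0=O(1)$. The first $n_0$ steps move $\zeta$ by $O(\delta\log(1/\delta))$, so $|x_n|,|y_n|\le1/20$ for $n\le n_0$.

Suppose that $n\ge n_0$ and $\zeta_0,\dots,\zeta_n\in\mathcal R$. For $n_0\le k\le n$ we then have $\theta_k=O(\delta^2)$, and so

$$\Delta\zeta_k=\tau\big(\nabla G(\zeta_k)+O(\delta^3)p(x_k)\big).\tag{5.12}$$

By (5.4), (5.5) and (5.11), the step $\Delta x_k$ obeys the bounds in (5.8), and $|\Delta y_k|\le3\Delta x_k$. We check that $\zeta_{n+1}\in\mathcal R$ in two cases.

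*Case 1: $x_n<X$.* The steps with $k\ge n_0$ and $x_k<0$ increase $|y|$ by at most $3/20+O(\delta)$ in total. When $x_k\ge0$, the difference $p(s)-p(r)$ is $O(|y_k|)$ and has the sign of $-y_k$, or vanishes. For those steps, (5.5) and (5.12) give $|y_{k+1}|\le|y_k|+O(\delta)\Delta x_k$. Summing, we find $|y_{n+1}|\le1/5+O(\delta)<1/4$.

*Case 2: $x_n\ge X$.* By (5.3) and $\sin\omega Y=0$, there is a $\sigma\in(0,Y)$, independent of $\delta$ and $x$, such that

$$\operatorname{sign}(y)\,\Phi(x,y)\le-\tfrac1{100}\qquad\text{for }Y-\sigma\le|y|\le Y.$$

By (5.6), (5.12) and the choice of $X$, the step $\Delta y_n$ has the sign of $-y_n$ whenever $y_n$ is in this range. All steps are shorter than $\sigma$, so $|y_{n+1}|\le Y$.

This completes the induction and proves (5.8). The lower bound on $\Delta x_n$ forces $x_n\to\infty$, and then $|\xi_n|=\theta_np(x_n)\to0$. Once $\rho(x_n)\le\delta^2$, formulas (5.4) and (5.6) read

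$$G_x=\frac{\delta}{25}p(x_n)(1+O(\delta)),\qquad G_y=\delta^2p(x_n)\big(\Phi(x_n,y_n)+O(\delta)\big).$$

Together with (5.12), they give (5.9). ∎

**Lemma 5.4.** *If $\beta_n\ge1$ is nondecreasing, tends to infinity and satisfies (3.1), then some profile $p$ satisfies $np(\beta_n)/\beta_n\to\infty$.*

*Proof.* For $j\ge0$, let $\nu_j=\min\{n\ge1:\beta_n\ge2^j\}$. Since $1/\nu_j\le\sum_{n\ge\nu_j}n^{-2}$,

$$\sum_{j\ge0}\frac{4^j}{\nu_j}\le\sum_{n\ge1}\frac1{n^2}\sum_{j:\,2^j\le\beta_n}4^j\le\frac43\sum_{n\ge1}\frac{\beta_n^2}{n^2}<\infty.$$

We can therefore choose a summable positive sequence $\lambda_j$ with $\lambda_j\nu_j/4^j\to\infty$. Set

$$p(t)=\sum_{j\ge0}\lambda_j\,2^j(1+t^2)^{-1/4}(4^j+t^2)^{-3/4}.$$

The series converges uniformly on $|\operatorname{Im}t|\le1/2$, so $p$ is analytic. The negative logarithmic derivative of the $j$th term is

$$\frac{t}{2(1+t^2)}+\frac{3t}{2(4^j+t^2)}.$$

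Thus each term satisfies (4.2), and so does the sum. The integral of the $j$th term over $(0,\infty)$ is at most $\lambda_j\int_0^\infty u^{-1/2}(1+u^2)^{-3/4}du$. After multiplying all $\lambda_j$ by one constant, $p$ is a profile.

If $2^j\le\beta_n<2^{j+1}$, then $n\ge\nu_j$ and $p(\beta_n)\ge\lambda_j2^{-j}/5$. Hence $np(\beta_n)/\beta_n\ge\lambda_j\nu_j/(10\cdot4^j)$, which tends to infinity. ∎

*Proof of Theorem 3.1.* (i) The segment from $W^n$ to $W^{n+1}$ lies in $\{\|v\|\le c\}$. Taylor's formula gives

$$E(W^{n+1})\le E(W^n)-\eta\Big(1-\frac{K\eta}2\Big)\|\nabla E(W^n)\|^2.\tag{5.13}$$

Summing and using $E\ge0$ proves (i).

(ii) On the same convex set, $v$ and each $O^q$ are Lipschitz functions of $W$, say with constant $C$. Therefore

$$\varepsilon J_\varepsilon(u;n)\le C\eta\sum_{k<n}\|\nabla E(W^k)\|.$$

Hardy's inequality [14, Theorem 326] states that, for nonnegative numbers $b_k$,

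$$\sum_{n\ge1}\Big(\frac{b_1+\dots+b_n}{n}\Big)^2\le4\sum_{n\ge1}b_n^2.\tag{5.14}$$

Statement (ii) follows from this and (i). ∎

*Proof of Theorem 3.2.* Replacing $\beta_n$ by $\beta_n+n^{1/3}$, we may apply Lemma 5.4. Take the resulting profile, fix a sufficiently small $\delta$, and define $f$ by (4.3).

(i) This is Lemma 5.2.

(ii) Lemma 5.3 gives $|v^n|\le1$. On $|v|\le1$, the block of the Hessian belonging to $v$ is $N$ times the identity, and all other entries are $O(\delta)$. So $K=11$ is admissible, and $0.1<2/11$.

(iii) We first show that

$$x_n/\beta_n\to\infty.\tag{5.15}$$

Suppose that $x_n\le A\beta_n$ for some $A\ge1$ and infinitely many $n$. For such $n$ and $n_0\le k\le n$, (5.1) gives $p(x_k)\ge p(A\beta_n)\ge p(\beta_n)/A^2$. By (5.8),

$$A\beta_n+\frac1{20}\ge(n-n_0)\frac{\tau\delta}{100A^2}\,p(\beta_n).$$

This contradicts Lemma 5.4 and proves (5.15).

Next we count the fluctuations of $y_n$. Let $m_k$ be the first time at which $x_n\ge kY$, so that $x_{m_k}=kY+O(\delta)$. Take $k$ large and put $\bar y=y_{m_k}$. By (5.9), $y_n=\bar y+O(\delta)$ for $m_k\le n\le m_{k+2}$. The function $\Phi$ is Lipschitz on $|y|\le Y$, and the steps are $O(\delta)$. Summing (5.9) therefore gives, for $j=k$ and $j=k+1$,

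$$\begin{aligned}y_{m_{j+1}}-y_{m_j}&=25\delta\int_{jY}^{(j+1)Y}\Phi(x,\bar y)\,dx+O(\delta^2)\\&=-\delta Y\Big((-1)^j\frac6\pi\sin\omega\bar y+\frac54h(\bar y)\Big)+O(\delta^2).\end{aligned}\tag{5.16}$$

The zeros of $\sin\omega y$ in $[-Y,Y]$ are $0$ and $\pm Y$, and $h$ does not vanish there by (5.3). Hence

$$\kappa=\min_{|y|\le Y}\Big(\frac6\pi|\sin\omega y|+\frac54|h(y)|\Big)>0.$$

For one of the two values of $j$, the two terms in parentheses in (5.16) do not have opposite signs. Since $\delta$ is small, for that $j$ we obtain

$$|y_{m_{j+1}}-y_{m_j}|\ge\tfrac12\kappa Y\delta.\tag{5.17}$$

We now transfer these fluctuations to the network. As $n\to\infty$, we have $D\to0$ and $\xi_n\to0$, and $N$ tends to $N_\infty=10-4\delta\psi(\infty)$. Thus

$$v^n=\overline{\Gamma_0(y_n)}/N_\infty+o(1),$$

and $\Gamma_0$ is injective. By (4.4), $H^3,H^4,H^5$ tend to nonzero limits that depend only on $f$. With $a=f(-\infty)$, we also have

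$$|O^{n,1}|^2=\frac{2\big(a^2+f(-y_n)^2\big)}{N_\infty^2}+o(1),\qquad|O^{n,2}|^2=\frac{2\big(a^2+f(y_n)^2\big)}{N_\infty^2}+o(1).$$

Each of the six sequences $v^n$, $|O^{n,1}|$, $|O^{n,2}|$, $O^{n,3}$, $O^{n,4}$, $O^{n,5}$ is therefore a continuous injective function of $y_n\in[-Y,Y]$, plus $o(1)$. By compactness, there is an $\varepsilon>0$, independent of $\eta$ and $W^0$, such that each of these functions changes by at least $2\varepsilon$ when its argument changes by at least $\kappa Y\delta/2$.

It follows from (5.17) that, eventually, one of any two consecutive intervals $[m_j,m_{j+1}]$ carries an $\varepsilon$-fluctuation of $v$ and of every $O^q$. Each count in (iii) is at least $x_n/(2Y)$ minus a constant depending on the run. Now (5.15) proves (iii).

(iv) The bound on $|w^n|$ follows from (5.15). For the gradient, (5.8) gives

$$\|\nabla E(W^n)\|\ge\frac{20\,\Delta x_n}{\eta}\ge\frac{\delta}{2000}\,p(x_n).$$

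By (5.1) and (5.8), every step taken from $x_k\in[x_n/2,x_n]$ advances $x$ by at most $4\tau\delta p(x_n)/10\le p(x_n)$. These steps cover a distance of at least $x_n/2-1$, so $np(x_n)\ge x_n/2-1$ for large $n$. By (5.15), $n\|\nabla E(W^n)\|/\beta_n\to\infty$. ∎

## 6. Conclusion

For the BSCBP algorithm with bounded output weights and a small learning rate, condition (3.1) describes exactly how fast the number of output fluctuations can grow. Every admissible rate occurs on one fixed training set with one hidden neuron and a linear output neuron, even though the activation is an analytic sigmoid and the error has only two stationary points. Convergence of the outputs therefore needs a further hypothesis, such as a bound on the hidden weights.

The activation in the example is built for the purpose. Its derivative has a small periodic ripple, and the size $\varepsilon$ of the fluctuations is small. Our lower bound makes no claim about the hyperbolic tangent or the logistic function.
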